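\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{\textbf{Agreement with Simple Random Sampling\\
through Order $(\log n)^{2+o(1)}$\\
Is the Threshold for Monotone Estimators}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A design can share its first- and second-order inclusion probabilities with
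simple random sampling without replacement (SRSWOR) and still produce
different limiting distributions. We determine, up to iterated logarithms,
how many orders of agreement preserve the distribution of every monotone
estimator, that is, of every nondecreasing function of the ordered sample
values of one study variable. Suppose that a design of size $n$ agrees
through order $t\ge2$ with SRSWOR, or with any rejective design. We show
that its sample can be enclosed, order statistic by order statistic, between
two samples from the reference design, except on an event of probability at
most $C\log(n+2)(\log t)^{3/2}/\sqrt t$, where $C$ is an absolute constant.
The same quantity bounds the Kolmogorov distance between the two
distributions of any monotone estimator, for every finite population. Hence
any order growing faster than $(\log n)^2(\log\log n)^3$ transfers all limit
theorems for such estimators. The exponent $2$ is optimal. If $n\to\infty$,
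$n$ is at most half the population size, and $t=o((\log n)^2)$, then there
are a population, a block design of strength $t$, and a monotone estimator
that is consistent and asymptotically normal under SRSWOR but inconsistent
under block sampling. For monotone estimators that discard a fixed fraction
of the sample at each end, agreement with SRSWOR through any order tending
to infinity is enough. The upper bounds rest on a weighted strong
approximation of the sample distribution function that uses only inclusion
probabilities.
\end{abstract}

\medskip
\noindent\textbf{MSC2020 subject classifications.}
Primary 62D05, 60E15; secondary 60F17, 05B05.

\medskip
\noindent\textbf{Keywords and phrases.}
Block design; bounded independence; coupling; inclusion probability; order
statistics; rejective sampling; stochastic domination.

\section{Introduction}

Design-based inference draws all of its randomness from the selection of the
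sample. A complete description of that selection is a distribution on an
enormous number of subsets, so a design is usually summarized by its
inclusion probabilities. It is important to know what this summary retains.

Let $y_1,\ldots,y_N$ be a finite population, and let a design $p$ be a
distribution on the subsets of $[N]=\{1,\ldots,N\}$ of size $n$, where
$0<n<N$. Write $S$ for the random sample, $\delta_i=\ind(i\in S)$, and
$\pi_i=P_p(i\in S)$. Two designs $p$ and $q$ \emph{agree through order $t$}
if
\[
P_q(K\subset S)=P_p(K\subset S)
\qquad\text{for all }K\subset[N]\text{ with }|K|\le t.
\]
The classical benchmarks are simple random sampling without replacement
(SRSWOR) and its unequal-probability version, \emph{rejective sampling},
under which
\[
p(s)\propto\prod_{i\in s}\omega_i,\qquad |s|=n,
\]
for positive weights $\omega_i$. Their asymptotic theory goes back to
\citet{hajek1960,hajek1964}. Limit theorems can be carried over to designs
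whose entire distribution is close to a rejective one \citep{berger1998}.
Results stated in terms of inclusion probabilities, such as those of
\citet{boistard2017}, assume a central limit theorem for the
Horvitz--Thompson (HT) estimator in addition.

\citet{chen2026} showed why some addition is needed. Using projective
planes, he constructed designs that agree with SRSWOR through order two and
under which the sample total has a centered exponential limit. He
conjectured that no fixed order determines limiting distributions, and asked
how much low-order inclusion probabilities reveal about the distribution of
an estimator.

A positive answer must restrict the estimator, because the indicator of the
support of a design is itself an estimator. We impose a single qualitative
restriction. An estimator is \emph{monotone} if it has the form
\[
\hat\theta=\theta(y_{(1)},\ldots,y_{(n)}),
\]
where $y_{(1)}\le\cdots\le y_{(n)}$ are the sampled values and $\theta$ is
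nondecreasing in each argument. In words, raising an observation never
lowers the estimate. Means, quantiles, extremes, trimmed and Winsorized
means, the Hodges--Lehmann estimator, and $U$-statistics with nondecreasing
kernels of any degree are monotone. So is the HT estimator, viewed as a
function of the values $y_i/\pi_i$. No continuity is required, and $\theta$
may depend on the population. Our question is the following.

\medskip
\noindent{\bf Through what order must a design agree with SRSWOR for every
monotone estimator to have asymptotically the same distribution under both?}

\medskip
\noindent{\bf For $n\le N/2$, the answer is $(\log n)^{2+o(1)}$.}

\medskip
More precisely, let $p$ be any rejective design, let
$d=\sum_i\pi_i(1-\pi_i)\le n$, and let $q$ agree with $p$ through order
$t\ge2$. Theorem~\ref{thm:sandwich} gives
\begin{equation}\label{eq:intro}
\sup_x\bigl|P_q(\hat\theta\le x)-P_p(\hat\theta\le x)\bigr|
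\le C\,\frac{\log(d+2)\,(\log t)^{3/2}}{\sqrt t}
\end{equation}
for every population and every monotone estimator, with an absolute constant
$C$. There is no Lindeberg condition, no restriction on the sampling
fraction, and no assumption on $q$ beyond its inclusion probabilities. The
bound comes from a coupling in which each order statistic of the $q$-sample
lies between the corresponding order statistics of two $p$-samples.

Theorem~\ref{thm:lower} is a converse for SRSWOR. For large $d$ and
$2\le t\le d^{1/4}$, the left side of \eqref{eq:intro} can be as large as
$c\min\{1,\log d/\sqrt t\}$, and it can tend to one when
$t=o((\log d)^2)$. Thus the failure conjectured by Chen for fixed orders
persists, among monotone estimators, up to the square of the logarithm, and
it ends almost immediately afterward. The logarithm counts the scales
between the extremes of the sample and its center. For estimators that
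ignore a fraction $\alpha$ of the sample at each end, the distance from
SRSWOR is at most $C\log(2/\alpha)(\log t)^2/\sqrt t$, whatever the sample
size (Corollary~\ref{cor:trim}).

The closest earlier work concerns $t$-wise independent variables.
\citet{pruss1998} showed that no fixed order of independence implies the
central limit theorem. \citet{bgp2012} studied the order needed for several
monotone Boolean functions, including majority. \citet{dgjsv2010} proved
that $t$-wise independence of fair signs determines the distribution
function of any weighted sum to within $t^{-1/2}$, up to a logarithm of $t$.
This was extended to quadratic forms \citep{dkn2010} and to functions of
several linear thresholds \citep{gowz2010}; see \citet{ksv2026} for recent
results on sets described by a few linear forms. Those bounds do not grow
with the number of variables, but they deteriorate with the number of forms
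involved. A monotone estimator may depend on all $n$ order statistics in an
essentially nonlinear way, and our lower bound shows that a dependence on
$n$ is then unavoidable. We know of no earlier bound for the whole class,
under either fixed-size or independent sampling.

The proof of \eqref{eq:intro} has two stages. First we count the sampled
units in about $t$ intervals and add Gaussian noise to the counts. We show
that the noisy counts, together with the exact composition of the two ends
of the sample, have nearly the same law under $p$ and $q$. This couples the
two samples so that their distribution functions differ by a small fraction
of the local standard deviation. For a discontinuous estimator, closeness is
not enough. In the second stage we therefore move units of the $p$-sample
upward until it dominates the $q$-sample, and show that this hardly changes
its law. Each stage costs a factor $\sqrt{\log d}$.

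Several tools are borrowed. Bounding an approximation error by a low-degree
polynomial is the method of \citet{bazzi2009} and \citet{bgp2012}. Smoothing
by the square of a Fourier transform is from \citet{dkn2010}, and truncated
inclusion--exclusion was used for bounded independence by \citet{even1998}.
Noisy dyadic counts appear in differential privacy
\citep{dwork2010,chan2011}. The form of our strong approximation follows
\citet{kmt1975} and \citet{cchm1986}, although its proof is different.

Section~\ref{sec:order} translates the problem into one about a partial
order on samples. Section~\ref{sec:tools} proves two lemmas on rejective
sampling. Section~\ref{sec:coupling} constructs the coupling,
Section~\ref{sec:lower} constructs the block designs for the converse, and
Section~\ref{sec:discussion} discusses what remains open. Throughout, $C$
and $c$ are positive absolute constants whose values may change from line to
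line.

\section{Connecting monotone estimators and ordered samples}
\label{sec:order}

Relabeling the units preserves both rejective sampling and agreement through
order $t$, so we may assume that $y_1\le\cdots\le y_N$. List a sample as
$s(1)<\cdots<s(n)$, and let
\[
H_s(u)=|s\cap\{1,\ldots,u\}|,\qquad u=0,1,\ldots,N.
\]
Write $s\preceq s'$ if $s(k)\le s'(k)$ for every $k$. This is equivalent to
$H_s(u)\ge H_{s'}(u)$ for every $u$. A family $\cU$ of samples is
\emph{increasing} if $s\in\cU$ and $s\preceq s'$ imply $s'\in\cU$. Up to
reversal of the labels, these are the shifted families of extremal set
theory. Define
\[
D(q,p)=\max_{\cU\text{ increasing}}|q(\cU)-p(\cU)|.
\]

\begin{proposition}\label{prop:order}
For any two designs and every monotone estimator,
\[
\sup_x|P_q(\hat\theta\le x)-P_p(\hat\theta\le x)|\le D(q,p).
\]
If the $y_i$ are distinct, the indicator of every increasing family is a
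monotone estimator, so the bound is attained.
\end{proposition}

\begin{proof}
The family $\{s:\hat\theta>x\}$ is increasing. Conversely, given an
increasing $\cU$, let $\theta(z_1,\ldots,z_n)$ equal one if some $s\in\cU$
has $y_{s(k)}\le z_k$ for all $k$, and zero otherwise. This function is
nondecreasing, and for distinct $y_i$ the resulting estimator is
$\ind(S\in\cU)$.
\end{proof}

The maximum defining $D(q,p)$ is over a very large class. Samples with the
same sum of labels are incomparable, and there are at most $nN$ possible
sums. Hence there are at least $2^{\binom Nn/(nN)}$ increasing families. A
coupling lets us treat all of them at once.

\section{Two lemmas on rejective sampling}
\label{sec:tools}

In this section and the next, $p$ is rejective and $q$ agrees with $p$
through order $t$. We use the agreement only in the following form: every
polynomial of degree at most $t$ in $\delta_1,\ldots,\delta_N$ has the same
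expectation under $p$ and $q$.

\subsection{Moment inequalities}

Put
\[
\xi_i=\delta_i-\pi_i,\qquad v_i=\pi_i(1-\pi_i),\qquad
v(K)=\sum_{i\in K}v_i,\qquad \|a\|_v^2=\sum_{i=1}^Nv_ia_i^2 .
\]
Under $p$ the indicators are negatively associated
\citep{joagdev1983,branden2012}. We need two consequences:
$\gamma_{ij}=\cov(\delta_i,\delta_j)\le0$ for $i\ne j$, and
$E_p\prod_ie^{a_i\xi_i}\le\prod_iE_pe^{a_i\xi_i}$ when the $a_i$ are all
nonnegative or all nonpositive.

Since the sample size is fixed, $\sum_j\gamma_{ij}=0$. Therefore
\begin{equation}\label{eq:var}
\sum_{j=1}^N|\gamma_{ij}|=2v_i,\qquad \var(a^\top\xi)\le2\|a\|_v^2 .
\end{equation}
The inequality $e^x\le1+x+x^2e^{|x|}/2$ gives
$E_pe^{2a_i\xi_i}\le\exp(2e^{2|a_i|}v_ia_i^2)$. Separating the positive and
negative coordinates of $a$ by the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:mgf}
E_p\exp(a^\top\xi)\le\exp\bigl(e^{2\|a\|_\infty}\|a\|_v^2\bigr).
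\end{equation}
For even $k$ we have $x^k\le k!\cosh x$. Applying \eqref{eq:mgf} to
$\pm a/\max(1,\|a\|_v)$ shows that, under either design,
\begin{equation}\label{eq:mom}
\{E(a^\top\xi)^k\}^{1/k}\le Ck\max(1,\|a\|_v)
\qquad\text{if }\|a\|_\infty\le1\text{ and }k\le t\text{ is even.}
\end{equation}

\subsection{Gaussian noise conceals the design}

\begin{lemma}\label{lem:noise}
There is an absolute constant $\kappa\in(0,1)$ with the following property.
Let $t\ge4$, let $B\subset[N]$ satisfy $v(B)\le2\kappa t$, and let $A$ be an
$m\times N$ matrix with $m\le\kappa t$. Let $G\sim N(0,I_m)$ be independent
of $S$, and put
\[
\Theta=\{\vartheta\in\mathbb R^m:\ \|A^\top\vartheta\|_\infty\le1,\
\|A^\top\vartheta\|_v^2\le\kappa t\},\qquad \epsilon=P(G\notin\Theta).
\]
Then the laws of $(S\cap B,\ A\xi+G)$ under $p$ and $q$ are within total
variation distance $3\sqrt\epsilon+Ce^{-t/4}$. In particular, taking $m=0$,
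the two laws of $S\cap B$ are within distance $Ce^{-t/4}$.
\end{lemma}

\begin{proof}
\emph{Step 1: modifying the noise.}
Let $\psi_0$ be the square root of the density of $G/2$. Its unitary Fourier
transform $\hat\psi_0$ is the square root of the density of $G$. Put
\[
\psi=(1-\epsilon)^{-1/2}\psi_0\ind_{\Theta/2},\qquad \rho=\hat\psi^{\,2}.
\]
The function $\psi$ is real and even with $\|\psi\|_2=1$, so $\rho$ is a
probability density. Also
$\|\psi-\psi_0\|_2^2=2-2\sqrt{1-\epsilon}\le2\epsilon$. By the
Cauchy--Schwarz inequality and Plancherel's theorem, $\rho$ is within total
variation distance $\sqrt{2\epsilon}$ of the law of $G$. It thus suffices to
prove the bound $Ce^{-t/4}$ for noise with density $\rho$.

For $i\in B$, let $\zeta_i=\delta_i$ if $\pi_i\le1/2$ and
$\zeta_i=1-\delta_i$ otherwise. Then $E\zeta_i\le2v_i$. The set
$K_S=\{i\in B:\zeta_i=1\}$ determines $S\cap B$; let $Z=|K_S|$. Fix a
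measurable function $F(K,z)$ with values in $[0,1]$, and put
\[
f_K(z)=\int F(K,z+z')\rho(z')\,dz'.
\]
We must compare the two expectations of $f_{K_S}(A\xi)$. Let $k$ be the
largest even integer not exceeding $t/2$.

\emph{Step 2: expansion in $A\xi$.}
The set $A^\top\Theta$ is the unit ball of a norm on a space of dimension at
most $m$. It therefore contains a $1/2$-net $\cN$, in that norm, with
$|\cN|\le5^m$, and
\[
W:=\max_{a\in A^\top\Theta}|a^\top\xi|\le2\max_{a\in\cN}|a^\top\xi|.
\]
Fix $\xi$, and let $\partial$ denote differentiation along the vector
$A\xi$. On the support of $\psi$ we have $|\vartheta^\top A\xi|\le W/2$, so
$\|\partial^l\hat\psi\|_2\le(W/2)^l$. The Leibniz rule and the
Cauchy--Schwarz inequality give $\|\partial^k\rho\|_1\le W^k$, and hence
$|\partial^kf_K|\le W^k$ everywhere. Let $Q_K(\xi)$ be the Taylor polynomial
of $f_K$ at zero of degree $k-1$, evaluated at $A\xi$. For all $K$ and
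$\xi$,
\begin{equation}\label{eq:taylor}
|f_K(A\xi)-Q_K(\xi)|\le\frac{W^k}{k!}
\le R_1:=\frac{2^k}{k!}\sum_{a\in\cN}(a^\top\xi)^k,
\qquad |Q_K(\xi)|\le1+R_1 .
\end{equation}

\emph{Step 3: expansion in $K_S$.}
For a function $g$ on the subsets of $B$, define
$\tilde g(K')=\sum_{K''\subset K'}(-1)^{|K'\setminus K''|}g(K'')$, so that
$g(K)=\sum_{K'\subset K}\tilde g(K')$. Group the terms with $|K'|\ge k$
according to the set $K_0$ of the $k$ largest elements of $K'$. With
$K_1=\{i\in K:i<\min K_0\}$, this group sums to
$\sum_{K''\subset K_0}(-1)^{k-|K''|}g(K''\cup K_1)$. Consequently,
\[
\Bigl|g(K_S)-\sum_{K'\subset B,\ |K'|<k}\tilde g(K')\prod_{i\in K'}\zeta_i\Bigr|
\le R_2\max|g|,\qquad R_2:=2^k\binom Zk .
\]
Apply this with $g(K)=Q_K(\xi)$, holding $\xi$ fixed, and use
\eqref{eq:taylor}. We obtain a polynomial $Q$ in the indicators, of degree
less than $2k$, such that for every sample
\[
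|f_{K_S}(A\xi)-Q|\le R_1+R_2+R_1R_2 .
\]
The right side is also a polynomial, of degree at most $2k\le t$. Hence the
two expectations of $f_{K_S}(A\xi)$ differ by at most
$2E_p(R_1+R_2+R_1R_2)$.

\emph{Step 4: the remainder.}
We have $R_1\le2^{-k}\sum_{a\in\cN}e^{4|a^\top\xi|}$ and
$R_2\le2^{-k}5^Z\le2^{-k}e^{2Z}$. Thus
\[
R_1+R_2+R_1R_2\le3\cdot2^{-k}\sum_{a\in\cN}
\bigl(e^{2Z+4a^\top\xi}+e^{2Z-4a^\top\xi}\bigr).
\]
Each exponent equals $2EZ+\tilde a^\top\xi$, where $2EZ\le8\kappa t$,
$\|\tilde a\|_\infty\le6$, and
$\|\tilde a\|_v^2\le8v(B)+32\kappa t\le48\kappa t$. By \eqref{eq:mgf} and
$|\cN|\le e^{2\kappa t}$, the expectation under $p$ is at most
\[
24\cdot2^{-t/2}\exp\{(10+48e^{12})\kappa t\}.
\]
This is at most $24e^{-t/4}$ when $\kappa$ is small enough.
\end{proof}

The constant $\kappa$ is fixed from now on.

\subsection{Fair coins inside a rejective sample}

The second lemma exhibits independent fair coins by conditioning, a device
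familiar from the theory of concentration functions \citep{kolmogorov1958}.

\begin{lemma}\label{lem:coins}
Let $A_1,A_1',\ldots,A_m,A_m'$ be disjoint sets of units with
$v(A_l),v(A_l')\ge w_l>0$. One can construct $S\sim p$ together with a
$\sigma$-field $\cG$ and a $\cG$-measurable collection of disjoint pairs of
units, $M_l$ of them in $A_l\times A_l'$ for each $l$, such that:
\begin{enumerate}
\item given $\cG$, the sample is fixed outside these pairs, and it contains
one unit from each pair, chosen by independent fair coins;
\item $P(M_l<w_l/4)\le44/w_l$ for every $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ and $\tilde S$ be independent samples from $p$, and let $\Delta$ be
their symmetric difference, of size $2\nu$. The product $p(S)p(\tilde S)$
depends only on $S\cap\tilde S$ and $\Delta$. Given these two sets,
$S\cap\Delta$ is therefore a uniformly chosen half of $\Delta$.

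Match the units of $\Delta\cap A_l$ with those of $\Delta\cap A_l'$ in
increasing order, forming
$T_l=\min(|\Delta\cap A_l|,|\Delta\cap A_l'|)$ pairs. Call a pair
\emph{split} if exactly one of its units is in $S$, and retain the split
pairs. Let $\cG$ be generated by $S\cap\tilde S$, $\Delta$, the split pairs,
and the part of $S$ outside the split pairs. The first assertion follows
from uniformity.

For the second, write
$\ind(i\in\Delta)=2v_i+(1-2\pi_i)(\xi_i+\tilde\xi_i)-2\xi_i\tilde\xi_i$.
The covariance of two such indicators is
$2(1-2\pi_i)(1-2\pi_j)\gamma_{ij}+4\gamma_{ij}^2$, which is at most
$3|\gamma_{ij}|$. By \eqref{eq:var}, $|\Delta\cap K|$ has mean $2v(K)$ and
variance at most $6v(K)$. Chebyshev's inequality gives
$P(T_l<w_l)\le12/w_l$.

Given $\Delta$, each pair is split with probability $\nu/(2\nu-1)\ge1/2$.
Two distinct splitting indicators have covariance
$\nu/\{(2\nu-1)^2(2\nu-3)\}\le1/\nu$. As $T_l\le\nu$, the conditional
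variance of $M_l$ is at most $2T_l$. When $T_l\ge w_l$, it follows that
$M_l<T_l/4$ with conditional probability at most $32/w_l$.
\end{proof}

\section{Construction of the coupling}
\label{sec:coupling}

\subsection{The variance scale}

Place unit $u$ at the point $\tau_u=v_1+\cdots+v_u$ of $(0,d]$, set
$\tau_0=0$, and let
\[
h_u=\min(\tau_u,\,d-\tau_u).
\]
Identify an interval $I\subset[0,d]$ with the set of units placed in it, and
write $|I|$ for its length. Since $0<v_i\le1/4$, we have
$\bigl|v(I)-|I|\bigr|\le1/4$. Put
\[
X(I)=\sum_{i:\,\tau_i\in I}\xi_i,\qquad X(z)=X((0,z]).
\]
Then $X(\tau_u)=H_S(u)-EH_S(u)$ and $X(d)=0$. We use the scales
$x_j=2^{-j}d$. For a cutoff $0<w\le d/2$, let
\[
L=\lfloor\log_2(d/w)\rfloor\ge1,
\]
so that $w\le x_L<2w$.

\subsection{A weighted strong approximation}

\begin{theorem}\label{thm:strong}
Let $q$ agree with a rejective design $p$ through order $t\ge2$. Suppose
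that $\kappa t\le w\le d/2$ and $L\le\sqrt t$. Put
\[
\eta=C_0\Bigl\{\frac{(L+\log t)(\log t)^3}{t}\Bigr\}^{1/2},
\]
where $C_0$ is a sufficiently large absolute constant. There is a coupling
of $S\sim q$ and $S'\sim p$ such that, with probability at least $1-C/t$:
\begin{enumerate}
\item $H_S(u)=H_{S'}(u)$ for every $u$ with $h_u<\kappa t$;
\item $|H_S(u)-H_{S'}(u)|\le\eta\sqrt{\max(h_u,w)}$ for every $u$.
\end{enumerate}
\end{theorem}

\begin{proof}
By enlarging $C$, we may assume that $t$ exceeds any given absolute
constant.

\emph{Step 1: the quantities to be matched.}
Let
\[
B=\{i:\tau_i<\kappa t\}\cup\{i:d-\tau_{i-1}<\kappa t\}.
\]
Then $v(B)\le2\kappa t$. If $h_u<\kappa t$, then $B$ contains either
$\{1,\ldots,u\}$ or its complement, so $S\cap B$ determines $H_S(u)$.

Call the $2L$ intervals $(0,x_j]$ and $(d-x_j,d]$, $1\le j\le L$, the
\emph{roots}. At depth $l$, a root is divided into $2^l$ equal intervals,
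each open on the left and closed on the right. Let $J$ be the largest
integer with $4L2^J\le\kappa t$. Then
\[
J\ge0,\qquad J+1\le2\log t,\qquad 2^{-J}\le CL/t,\qquad 2^J\le w .
\]
The matrix $A$ has a row for each pair $(R,I)$, where $R$ is a root and $I$
is one of its intervals of depth at most $J$. Its entries are
\[
A_{(R,I),i}=\frac{\ind(\tau_i\in I)}{b\sqrt{|R|}},\qquad
b=C_1\Bigl\{\frac{(L+\log t)\log t}{t}\Bigr\}^{1/2},
\]
with $C_1$ to be chosen. There are at most $\kappa t$ rows.

\emph{Step 2: verifying the condition of Lemma~\ref{lem:noise}.}
We use the following consequence of the union bound twice.
\begin{quote}
($*$) Any collection of at most $t$ centered normal variables with variances
at most $J+1$ is bounded in absolute value by $4\log t$, with probability at
least $1-2t^{-2}$.
\end{quote}
We have
\[
(A^\top G)_i=\frac1b\sum_{R\ni\tau_i}|R|^{-1/2}\sum_{I\ni\tau_i}G_{R,I}.
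\]
There are at most $2L2^J\le t$ different inner sums, and
$\sum_R|R|^{-1/2}\le Cw^{-1/2}$. Since $b\ge C_1\log t/\sqrt t$ and
$w\ge\kappa t$, ($*$) gives $\|A^\top G\|_\infty\le C/C_1$ with probability
at least $1-2t^{-2}$.

Next, $\|A^\top G\|_v^2=G^\top\Sigma G$, where
\[
\Sigma_{(R,I),(R',I')}=\frac{v(I\cap I')}{b^2\sqrt{|R||R'|}} .
\]
The intervals of each depth partition their root, and $v(R)\le2|R|$. Hence
$\operatorname{tr}\Sigma\le4L(J+1)/b^2$. Similarly, each row sum of $\Sigma$
is at most
\[
\frac{2(J+1)}{b^2}\sum_{R'}\frac{\min(|R|,|R'|)}{\sqrt{|R||R'|}}
\le\frac{24(J+1)}{b^2},
\]
and this bounds the operator norm $\|\Sigma\|$. By the Gaussian
concentration inequality for Lipschitz functions, with probability at least
$1-t^{-2}$,
\[
\|A^\top G\|_v\le\sqrt{\operatorname{tr}\Sigma}+2\sqrt{\|\Sigma\|\log t}
\le C\sqrt t/C_1 .
\]
For a large absolute constant $C_1$, we conclude that
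$P(G\notin\Theta)\le3t^{-2}$.

By Lemma~\ref{lem:noise}, the two laws of $(S\cap B,A\xi+G)$ are within
distance $C/t$. Couple these two observations maximally, and then draw
$(S,G)$ and $(S',G')$ from their conditional laws given the respective
observations. With probability at least $1-C/t$,
\begin{equation}\label{eq:match}
S\cap B=S'\cap B,\qquad A\xi+G=A\xi'+G'.
\end{equation}
Here and below, primes refer to $S'$. The first equality gives the first
assertion.

\emph{Step 3: grid points.}
Let $z$ be an endpoint of a depth-$J$ interval of a root $R$. If $R$ is a
left root, $(0,z]$ is a disjoint union of at most $J+1$ of its intervals of
depth at most $J$. If $R$ is a right root, the same holds for $(z,d]$, and
$X(z)=-X((z,d])$. On the event \eqref{eq:match}, it follows that
\[
X(z)-X'(z)=\pm b\sqrt{|R|}\sum_I(G'_{R,I}-G_{R,I}),
\]
with at most $J+1$ terms. There are at most $t$ pairs $(R,z)$. Apply ($*$)
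to $G$ and to $G'$ separately. Outside a further event of probability
$4t^{-2}$,
\begin{equation}\label{eq:grid}
|X(z)-X'(z)|\le8b\sqrt{|R|}\,\log t\qquad\text{for all }(R,z).
\end{equation}

\emph{Step 4: between grid points.}
Fix a root $R$. For $z$ in its closure, let $[z]_l$ be the largest endpoint
of depth $l$ that does not exceed $z$. Put
$O_R=\sup_z|X(z)-X([z]_J)|$ and $J^*=\lfloor\log_2|R|\rfloor\ge J$.
Passing successively through $[z]_{J+1},\ldots,[z]_{J^*}$ gives
\[
O_R\le\sum_{l=J+1}^{J^*}\ \max_{I\text{ of depth }l}|X(I)|
+\max_{I\text{ of depth }J^*}\ \sum_{i:\,\tau_i\in I}|\xi_i| .
\]
Let $k$ be the smallest even integer with $k\ge2\log t$, so that
$4\le k\le t$. All the intervals above have length at least one. By
\eqref{eq:mom}, the $L^k$ norm of $X(I)$ is at most $Ck\sqrt{|I|}$ under
either design. The same bound holds for the sums of $|\xi_i|$, because
$|\xi_i|=2v_i+(1-2\pi_i)\xi_i$ and intervals of depth $J^*$ have length less
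than two. Taking a maximum of $2^l$ variables multiplies such a bound by at
most $2^{l/k}$. Since $2^{J/k}\le\sqrt e$,
\[
(EO_R^k)^{1/k}\le Ck\sqrt{|R|}\sum_{l\ge J}2^{l/k-l/2}
\le C\sqrt{|R|L/t}\,\log t .
\]
By Markov's inequality, $O_R$ exceeds $e$ times this bound with probability
at most $e^{-k}\le t^{-2}$. A union bound covers the $2L\le t$ roots and
both samples.

Combining this with \eqref{eq:grid}, we have, with probability at least
$1-C/t$,
\[
|X(z)-X'(z)|\le Cb\sqrt{|R|}\,\log t
\]
for every root $R$ and every $z$ in its closure. Each $\tau_u$ lies in the
closure of a root with $|R|\le2\max(h_u,w)$. This proves the second
assertion.
\end{proof}

Theorem~\ref{thm:strong} also applies to estimators that are not monotone.
Take $w=d/2$ if $d\ge2\kappa t$, and use Lemma~\ref{lem:noise} with $B=[N]$
otherwise. In both cases the two unweighted sample distribution functions
can be coupled to lie within uniform distance $C(\log t)^2/\sqrt{nt}$, with
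probability at least $1-C/t$. As soon as $t\to\infty$, this is negligible on
the usual scale $n^{-1/2}$.

\subsection{Moving a rejective sample upward}

\begin{lemma}\label{lem:shift}
Let $10\le w\le d/2$, and let $\eta\ge w^{-1/2}$. There is a coupling of
$S'\sim p$ and $S''\sim p$ such that, with probability at least
$1-C\eta\sqrt L$, we have $H_{S''}(u)\le H_{S'}(u)$ for all $u$, and
\[
H_{S''}(u)\le H_{S'}(u)-\eta\sqrt{h_u}\qquad\text{whenever }h_u\ge w .
\]
\end{lemma}

\begin{proof}
For $1\le j\le L$, consider the two open intervals
\[
(0.40\,x_j,\ 0.45\,x_j)\quad\text{and}\quad(1.10\,x_j,\ 1.15\,x_j),
\]
and also their reflections under $z\mapsto d-z$. All $4L$ intervals are
disjoint. They form $2L$ pairs $(A_l,A_l')$, named so that $A_l$ lies to the
left of $A_l'$. An interval of scale $x_j$ has $v$-mass at least
$x_j/20-1/4\ge x_j/40$.

Apply Lemma~\ref{lem:coins}. Except with probability
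$C\sum_{j\le L}x_j^{-1}\le C/w\le C\eta$, every group of scale $x_j$ has
$M_l\ge x_j/160$ coins. For such a group put
$g_l=\lceil\eta\sqrt{x_j}\rceil\le2\eta\sqrt{x_j}$.

Given $\cG$, the numbers $U_l$ of coins in group $l$ that select the unit in
$A_l'$ are independent $\operatorname{Bin}(M_l,1/2)$ variables. If $f_M$ is
the $\operatorname{Bin}(M,1/2)$ mass function, then
\[
\sum_k\Bigl\{\sqrt{f_M(k)}-\sqrt{f_M(k-1)}\Bigr\}^2
\le\sum_k\frac{\{f_M(k)-f_M(k-1)\}^2}{f_M(k)+f_M(k-1)}=\frac2{M+1}.
\]
The equality uses $f_M(k)+f_M(k-1)=2f_{M+1}(k)$ and
$f_M(k)-f_M(k-1)=2f_{M+1}(k)\{1-2k/(M+1)\}$. By the triangle inequality, the
corresponding sum for a shift by $g$ is at most $2g^2/(M+1)$. This squared
Hellinger distance is subadditive over independent coordinates, and its
square root bounds the total variation distance. Hence, when all groups have
enough coins, the conditional laws of $(U_l)$ and $(U_l+g_l)$ are within
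total variation distance
\[
\Bigl(\sum_l\frac{2g_l^2}{M_l+1}\Bigr)^{1/2}\le C\eta\sqrt L .
\]

We can therefore draw $(U_l')$ and $(U_l'')$, each with the conditional law
of $(U_l)$, so that $U_l''=U_l'+g_l$ for all $l$ except with probability
$C\eta\sqrt L$. Independently, put the coins of each group in uniformly
random order. In $S'$ let the first $U_l'$ coins select the right-hand unit,
and in $S''$ let the first $U_l''$ do so. The other coins select the
left-hand unit. Both samples have law $p$.

On the successful event, $S''$ is obtained from $S'$ by replacing $g_l$
units of $A_l$ with units of $A_l'$, for each $l$. No value of $H$
increases. If $h_u\ge w$, then $x_j/2<h_u\le x_j$ for some $j\le L$, and
$\tau_u$ lies between $A_l$ and $A_l'$ for a group of scale $x_j$. So $H(u)$
decreases by at least $g_l\ge\eta\sqrt{h_u}$.
\end{proof}

\subsection{The sandwich theorem}

The two couplings now combine to give the main result.

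\begin{theorem}\label{thm:sandwich}
Let $p$ be a rejective design, for example SRSWOR, and let
$d=\sum_i\pi_i(1-\pi_i)$. Let $q$ agree with $p$ through order $t\ge2$, and
put
\[
\varepsilon=C\,\frac{\log(d+2)\,(\log t)^{3/2}}{\sqrt t},
\]
where $C$ is a sufficiently large absolute constant.
\begin{enumerate}
\item For every ordering of the units, there is a joint distribution of
$S^-\sim p$, $S\sim q$ and $S^+\sim p$ with
\[
P(S^-\preceq S\preceq S^+)\ge1-\varepsilon .
\]
\item For every finite population and every monotone estimator,
\[
\sup_x|P_q(\hat\theta\le x)-P_p(\hat\theta\le x)|\le D(q,p)\le\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $t$ exceeds any given absolute constant, since otherwise
$\varepsilon\ge1$. If $d<2\kappa t$, Lemma~\ref{lem:noise} with $B=[N]$
shows that $p$ and $q$ are within total variation distance $Ce^{-t/4}$, and
both assertions follow.

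Otherwise take $w=\kappa t$. Then $L+\log t\le C\log(d+2)$. We may assume
that $L\le\sqrt t$, since again $\varepsilon\ge1$ if not. Let $\eta$ be as
in Theorem~\ref{thm:strong}. For large $t$ we have $w\ge10$ and
$\eta\ge w^{-1/2}$.

Draw $(S,S')$ as in Theorem~\ref{thm:strong}, and draw $S''$ given $S'$
according to the coupling of Lemma~\ref{lem:shift}. Both succeed except with
probability
\begin{equation}\label{eq:cost}
\frac Ct+C\eta\sqrt L
\le C\,\frac{\sqrt{L(L+\log t)}\,(\log t)^{3/2}}{\sqrt t}.
\end{equation}
When they do,
\begin{equation}\label{eq:dom}
\begin{aligned}
H_{S''}(u)&\le H_{S'}(u)=H_S(u)&&\text{if }h_u<\kappa t,\\
H_{S''}(u)&\le H_{S'}(u)-\eta\sqrt{h_u}\le H_S(u)&&\text{if }h_u\ge w .
\end{aligned}
\end{equation}
As $w=\kappa t$, these cases cover every $u$. Thus $S\preceq S''$, and we
set $S^+=S''$. Reversing the order of the units gives a coupling of $S$ with
$S^-$. Drawing $S^-$ and $S^+$ independently given $S$ proves the first
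assertion.

If $\cU$ is increasing and $S^-\preceq S\preceq S^+$, then
$\ind(S^-\in\cU)\le\ind(S\in\cU)\le\ind(S^+\in\cU)$. Taking expectations
gives $D(q,p)\le\varepsilon$, and Proposition~\ref{prop:order} completes the
proof.
\end{proof}

The ordering in Theorem~\ref{thm:sandwich} may be chosen separately for each
event, which extends its reach. For a positive auxiliary variable $z$, the
event
\[
\frac{\sum_{i\in S}y_i/\pi_i}{\sum_{i\in S}z_i/\pi_i}>x
\]
is increasing when the units are ordered by $(y_i-xz_i)/\pi_i$. So the bound
$\varepsilon$ also holds for ratio and H\'ajek estimators. In addition, a
confidence interval whose two endpoints are monotone estimators has coverage
probabilities under $p$ and $q$ that differ by at most $2\varepsilon$.

If the extremes of the sample are ignored, the dependence on $d$ disappears.

\begin{corollary}\label{cor:trim}
Let $q$ agree with SRSWOR, denoted by $p$, through order $t\ge2$, and let
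$0<\alpha<1/2$. For every population and every monotone estimator that
depends only on the $y_{(k)}$ with $\alpha n\le k\le(1-\alpha)n$,
\[
\sup_x|P_q(\hat\theta\le x)-P_p(\hat\theta\le x)|
\le C\,\frac{\log(2/\alpha)\,(\log t)^2}{\sqrt t}.
\]
\end{corollary}

\begin{proof}
As before, assume that $t$ is large and $d\ge2\kappa t$. Repeat the
preceding construction with $w=\max(\kappa t,\alpha d/2)$. Now
$L\le\log_2(2/\alpha)$, we may again assume $L\le\sqrt t$, and
\eqref{eq:cost} is of the required size. If $w=\kappa t$, the proof is
finished.

Otherwise $w=\alpha d/2$, and the units with $h_u<w$ form two end segments,
each of size at most $\alpha N/2+1$. Suppose that $S''(k)$ belongs to one of
them for some $\alpha n\le k\le(1-\alpha)n$. The number of sampled units in
that segment then exceeds its mean by at least $\alpha n/2\ge w$. By
\eqref{eq:var} and Chebyshev's inequality, this has probability at most
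$C/w\le C/t$. Outside this event, \eqref{eq:dom} at $u=S''(k)$ gives
$H_S(u)\ge k$, that is, $S(k)\le S''(k)$ for all the relevant $k$. The
opposite comparison is obtained in the same way after reversing the order.
\end{proof}

\section{Block designs below the threshold}
\label{sec:lower}

From now on $p$ is SRSWOR, so $d=n(1-n/N)$. A \emph{block design of strength
$t$} is a list of $n$-subsets of $[N]$, with repetitions allowed, in which
all $t$-subsets are covered equally often. Selecting a block uniformly gives
a design that agrees with SRSWOR through order $t$
\citep[Theorem~2.1]{chen2026}. Conversely, a design with rational
probabilities that agrees with SRSWOR through order $t$ becomes a block
design when denominators are cleared.

\subsection{A design with few count vectors}

We use the convexity argument by which \citet{wynn1977} reduced the support
of a sampling plan, applied here to a vector of counts.

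\begin{lemma}\label{lem:few}
For any $u_1,\ldots,u_m\in\{0,\ldots,N\}$ and $t\le n$, there is a block
design of strength $t$ under which $(H_S(u_1),\ldots,H_S(u_m))$ takes at
most $\binom{m+t}t$ values.
\end{lemma}

\begin{proof}
The cut points divide $[N]$ into segments of sizes $N_g$. The numbers $n_g$
of sampled units in the segments are affine functions of the count vector.
If $K$ has $k_g$ units in segment $g$, then under SRSWOR
\[
P(K\subset S\mid\text{counts})=\prod_g\binom{n_g}{k_g}\Big/\binom{N_g}{k_g},
\]
which is a polynomial of degree at most $|K|$ in the count vector.

Consider the distributions on the possible count vectors whose moments
through degree $t$ equal those under SRSWOR. They form a nonempty polytope,
defined by nonnegativity and by $\binom{m+t}t$ rational equations. A vertex
is rational and has at most that many atoms. Draw the counts from a vertex,
and then draw the sample uniformly given the counts.
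\end{proof}

With $m=1$ and $u_1=\lfloor N/2\rfloor$, the lemma gives a binary population
whose sample total takes at most $t+1$ values. For fixed $t$, that total
cannot be asymptotically normal. This is the fixed-size version of a known
phenomenon for $t$-wise independent bits \citep{bgp2012}. To reach growing
orders, we spread the cut points over many scales. We then show that a
simple random sample is very unlikely to dominate any of the permitted count
vectors narrowly.

\subsection{A monotone estimator that detects the design}

\begin{theorem}\label{thm:lower}
Let $p$ be SRSWOR, and let $d=n(1-n/N)$.
\begin{enumerate}
\item If $d$ exceeds an absolute constant and $2\le t\le d^{1/4}$, there is
a block design $q$ of strength $t$ with
\[
D(q,p)\ge c\min\Bigl\{1,\frac{\log d}{\sqrt t}\Bigr\}.
\]
\item Along any sequence with $d\to\infty$ and $2\le t=o((\log d)^2)$, there
are block designs $q$ of strength $t$ and increasing families $\cU$ with
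\[
q(\cU)\to1,\qquad p(\cU)\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, $d$ is large and $2\le t\le d^{1/4}$.

\emph{Step 1: the design.}
Keep the notation $\tau_i$, $X$ and $x_j=2^{-j}d$ of
Section~\ref{sec:coupling}, and now put
\[
L=\lfloor\tfrac14\log_2d\rfloor,\qquad r=\lceil t/L\rceil,\qquad m=Lr .
\]
Then $x_L\ge d^{3/4}$, $r\le d^{1/4}$, and $m\ge\max(L,t)$. For each
$1\le j\le L$, divide $(x_j/2,x_j]$ into $r$ equal cells with midpoints
$z_{j1},\ldots,z_{jr}$. Define
\[
Y_{jl}=-\frac{X(z_{jl})}{\sqrt{x_j}},\qquad
\Lambda=\Lambda(Y)=\frac1{r\sqrt L}\sum_{j,l}Y_{jl}.
\]
These statistics are nondecreasing with respect to $\preceq$. By
Lemma~\ref{lem:few}, there is a block design $q$ of strength $t$ under which
$Y$ takes values in a set $\mathcal Y$ with
$|\mathcal Y|\le\binom{m+t}t\le4^m$.

The coefficient of $\xi_i$ in $\Lambda$ has absolute value at most
$L^{-1/2}\sum_jx_j^{-1/2}\ind(\tau_i\le x_j)$. By \eqref{eq:var}, under both
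designs,
\begin{equation}\label{eq:Lambda}
E\Lambda=0,\qquad
\var\Lambda\le\frac2L\sum_{j,j'}\frac{\min(x_j,x_{j'})}{\sqrt{x_jx_{j'}}}
\le12 .
\end{equation}

\emph{Step 2: narrow domination is unlikely.}
Put $\beta=\sqrt{L/r}/200$. We claim that
\begin{equation}\label{eq:narrow}
P_p\bigl\{Y\ge Y^0\text{ and }\Lambda(Y)-\Lambda(Y^0)\le\beta
\text{ for some }Y^0\in\mathcal Y\bigr\}
\le\epsilon_0:=e^{-m/2}+Cd^{-1/4},
\end{equation}
where the vector inequality is coordinatewise.

Apply Lemma~\ref{lem:coins} to the left and right halves of the $m$ cells,
assigning each midpoint to the left half. A half-cell of scale $x_j$ has
$v$-mass at least $x_j/(8r)$. Outside an event in $\cG$ of probability at
most $Cr^2/x_L\le Cd^{-1/4}$, every cell of scale $x_j$ has at least
$x_j/(32r)$ coins. Condition on $\cG$ outside this event.

A coin affects only the coordinate of $Y$ belonging to its own cell. Hence
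the $Y_{jl}$ are conditionally independent. Each lies on a lattice of
spacing $x_j^{-1/2}$. Its atoms are at most $6\sqrt{r/x_j}$, because the
atoms of $\operatorname{Bin}(M,1/2)$ are at most $M^{-1/2}$. With
$\lambda=200\sqrt r$ and any fixed $Y^0$, summing a geometric series gives
\[
E_p\bigl[e^{-\lambda(Y_{jl}-Y^0_{jl})}\ind(Y_{jl}\ge Y^0_{jl})\mid\cG\bigr]
\le6\sqrt{\frac r{x_j}}\Bigl(1+\frac{\sqrt{x_j}}\lambda\Bigr)
\le6d^{-1/4}+0.03\le e^{-3}.
\]
If $\Lambda(Y)-\Lambda(Y^0)\le\beta$, then
$\lambda\sum_{j,l}(Y_{jl}-Y^0_{jl})\le\lambda\beta r\sqrt L=m$. The
conditional probability that this occurs together with $Y\ge Y^0$ is
therefore at most $e^me^{-3m}$. Summing over $\mathcal Y$ gives at most
$(4e^{-2})^m\le e^{-m/2}$, which proves \eqref{eq:narrow}.

\emph{Step 3: the increasing families.}
For real $a$, let
\[
\cU_a=\{s:\ Y(s)\ge Y^0\text{ for some }Y^0\in\mathcal Y
\text{ with }\Lambda(Y^0)\ge a\}.
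\]
This family is increasing. Under $q$ we may take $Y^0=Y$, and under $p$ we
apply \eqref{eq:narrow}. Thus
\begin{equation}\label{eq:Ua}
q(\cU_a)\ge P_q(\Lambda\ge a),\qquad
p(\cU_a)\le P_p(\Lambda>a+\beta)+\epsilon_0 .
\end{equation}
Note that $\beta\ge c\min(\sqrt L,\,L/\sqrt t)$.

If $d\to\infty$ and $t=o((\log d)^2)$, then $\beta\to\infty$ and
$\epsilon_0\to0$. Take $a=-\beta/2$. By \eqref{eq:Lambda} and \eqref{eq:Ua},
$q(\cU_a)\ge1-48/\beta^2$ and $p(\cU_a)\le48/\beta^2+\epsilon_0$. This
proves the second assertion.

For the first, observe that $\{\Lambda\ge a\}$ is itself increasing, so
$P_q(\Lambda\ge a)\ge P_p(\Lambda\ge a)-D(q,p)$. Together with
\eqref{eq:Ua}, this yields
\[
2D(q,p)\ge P_p(a\le\Lambda\le a+\beta)-\epsilon_0 .
\]
By \eqref{eq:Lambda}, $P_p(|\Lambda|\le5)\ge1/2$. Some interval of length
$\beta$ therefore has probability at least
$1/(2\lceil10/\beta\rceil)\ge c\min(1,L/\sqrt t)$. Finally,
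$\epsilon_0\sqrt t\le\sqrt m\,e^{-m/2}+Cd^{-1/8}$, which tends to zero as
$d\to\infty$, uniformly in $t$. So $\epsilon_0$ can be absorbed into the
constant.
\end{proof}

Theorems~\ref{thm:sandwich} and~\ref{thm:lower} together answer the question
of the Introduction.

\begin{corollary}\label{cor:threshold}
Let $n\to\infty$ with $n\le N/2$, and let $t=t_n\ge2$.
\begin{enumerate}
\item Suppose that $t/\{(\log n)^2(\log\log n)^3\}\to\infty$. Take any
designs agreeing with SRSWOR through order $t$, any populations, and any
monotone estimators. Then the Kolmogorov distance between the distributions
of the estimator under the design and under SRSWOR tends to zero. Every
limit law under SRSWOR, normal or not, holds under these designs with the
same normalization.
\item Suppose that $t=o((\log n)^2)$, and let $y_i=i/N$. Then there are
block designs of strength $t$ and monotone estimators of the population mean
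that are consistent and asymptotically normal under SRSWOR, but inconsistent
under block sampling.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $n/2\le d\le n$. The first assertion follows from
Theorem~\ref{thm:sandwich}, since $(\log t)^3/t$ is eventually decreasing.
For the second, take $q$ and $\cU$ from Theorem~\ref{thm:lower}, and add
$\ind(S\in\cU)$ to the sample mean. The result is monotone by
Proposition~\ref{prop:order}. Under SRSWOR it equals the sample mean with
probability tending to one, and the sample mean is asymptotically normal by
\citet{hajek1960}. Under $q$ the sample mean has the same expectation and
variance as under SRSWOR, so the error of the new estimator converges in
probability to one.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The amount of information that inclusion probabilities must supply depends
on the class of estimators. With SRSWOR as the reference and $n\le N/2$,
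there are three distinct regimes. For monotone estimators with a fixed
trimming fraction, any order tending to infinity suffices. For all monotone
estimators, the threshold is $(\log n)^{2+o(1)}$. For unrestricted
estimators, even order $t=\lfloor n/2\rfloor$ fails. Indeed, the vertex
argument of Lemma~\ref{lem:few}, applied to the samples themselves, gives a
design supported on at most $\binom Nt=o\bigl(\binom Nn\bigr)$ samples.

The last example also explains why we use one study variable at a time. In
the bivariate population $(i,-i)$, no two units are comparable in the
coordinatewise order. Monotonicity in two variables then places no
restriction on an estimator.

Our results have several limitations. The constants have not been optimized
and are not suitable for numerical use. The agreement of inclusion
probabilities is assumed to be exact. The lower bound is proved only for
SRSWOR, and its estimator is built from the design that it detects; a
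particular familiar estimator may need a much smaller order. Finally, the
upper and lower bounds differ by a factor $(\log t)^{3/2}$, which leaves the
threshold between $(\log n)^2$ and $(\log n)^2(\log\log n)^3$. We do not
know whether some power of $\log\log n$ is necessary.

\end{document}
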